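# A Sharp Label Budget for Synonym Recovery from Designed Similarity Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonizing clinical vocabularies requires finding many small groups of synonymous codes, and pairwise similarity labels are a costly source of evidence. In the SMILE model of Zhang et al. (2026), $n$ features form $K$ groups with mean directions in $\mathbb R^r$, and the guarantee based on similarity labels asks for order $Kr^2\log(rK)$ of them. We determine how far this number can be reduced by choosing which pairs to label. We assume that similarity labels are the only data, each pair is labeled at most once, and the logistic coefficients are fixed and known. Groups have a common fixed size, their means are independent and uniform on the sphere, and $(\log n)^7\le r\le n^{1/4}$.

Over all designs fixed in advance, consistent synonym recovery has the sharp threshold $2\theta^{-2}\sqrt{nKr^3\log n}$, where $\theta^2$ is the Fisher information of one label. A polynomial-time landmark procedure attains it. Adaptive selection can save at most a factor of order $\sqrt{\log n}$, whereas uniform sampling needs at least order $Kr^2$ labels. At the threshold, almost all synonym groups can be found although no procedure can estimate their mean directions better than chance.

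## 1 Introduction

### 1.1 Background

Health systems often record one clinical concept under several codes. Finding these synonyms is a clustering problem in which the clusters stay small while their number grows with the vocabulary. Zhang et al. (2026) treat this regime with SMILE, which combines source embeddings, a spherical mixture and labeled pairs of features. The probability that two features are labeled similar is a logistic function of the inner product of their group means.

Their analysis reaches clustering through estimation. For a solution near the truth, their Theorem 2 bounds the squared error of the means by order $Kr^2\log(rK)/n_S$, where $n_S$ counts similarity pairs. Their Theorem 3 gives consistent clustering once the estimation errors vanish. This route thus needs $n_S\gg Kr^2\log(rK)$.

An analyst who commissions labels, however, can choose the pairs, and may want the groups more than their coordinates. We ask how many labels the groups alone require.

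### 1.2 Related Work

With singleton groups and all pairs observed, the similarity model is a soft random geometric graph. Mao, Wu and Xu (2026) show that its latent points can be estimated when $1\ll r\ll\sqrt n$ and cannot when $r\gg\sqrt n$. This corresponds to order $r^2$ labels per point. They also explain how a point with $s$ known neighbors contributes a divergence of order $s^2/r^3$ in the vertex-by-vertex expansion used by Liu and Rácz (2023) and others. Our Lemma 3 gives the constant in that estimate. Our bound for uniform sampling adapts the conditioned, sub-Gaussian second moment method of Perry et al. (2018).

In Gaussian database alignment, Dai, Cullina and Kiyavash (2019) match almost all records by thresholding pairwise scores once a true pair shares about $\log n$ nats. Our last algorithmic step follows this idea. Gains from several views are studied by Vassaux and Massoulié (2025), and unknown geometry in arXiv:2612.35029. In those problems the measurements are given. Here they are made between the unknown features themselves, and the converse must cover every graph of labeled pairs.

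Mazumdar and Saha (2017) study chosen pairs with persistent noise, but their answers depend only on cluster equality, and their recoverable clusters have at least logarithmic size. Johndrow, Lum and Dunson (2018) describe obstacles to recovering very small clusters. Landmarks are a standard device in multidimensional scaling (de Silva and Tenenbaum, 2004). The exponents $2$ and $3/2$ also separate learning from private-coin testing under communication constraints (Acharya, Canonne and Tyagi, 2020). We know of no earlier result that optimizes the labeled pairs in the present model.

### 1.3 Contributions

Under the assumptions in the abstract, we find the smallest asymptotic budget for consistent synonym recovery over all non-adaptive designs, including its constant. It is below $Kr^2\log(rK)$ by a factor of order $\sqrt{r\log n}$, and attaining it needs neither an initial estimate nor known memberships. For groups of size two, we also obtain the exact limiting fraction of groups recoverable below this budget.

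Three further lower bounds delimit the improvement. The exponent $3/2$ cannot be lowered by adaptive selection. The improvement is unavailable under uniform sampling. It also cannot come from estimating the means consistently, because that is impossible at this budget.

## 2 The Landmark Methodology

### 2.1 Generative Model for Similarity Labels

Let $n=mK$. Draw $z\in[K]^n$ uniformly among assignments in which every group $G_k=\{i:z_i=k\}$ has size $m$. Independently, draw $\mu_1,\dots,\mu_K$ i.i.d. from the uniform law $\sigma$ on the unit sphere of $\mathbb R^r$. Put $v_i=\mu_{z_i}$. Given these variables, the unordered pairs carry independent binary labels with

$$
\mathbb P(\delta_{ij}=1)=g(\langle v_i,v_j\rangle),\qquad g(t)=\frac1{1+e^{-\beta_1-\beta_2t}}.
$$

This is the similarity component of SMILE. No embeddings, relatedness pairs or anchors are observed, so the mixture concentration plays no role. Each pair has a single label, and asking for it again gives nothing new. Define

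$$
q=g(0),\qquad \theta=\beta_2\sqrt{q(1-q)},\qquad x_{ij}=\frac{\delta_{ij}-q}{\sqrt{q(1-q)}}.
$$

### 2.2 Labeling Designs

A procedure with budget $n_S$ observes the labels of at most $n_S$ pairs and returns disjoint sets of $m$ features. It may be randomized. It is *non-adaptive* if it chooses all pairs before seeing any label, and *adaptive* if each choice may depend on earlier labels. The critical budget will be

$$
n_S^*=\frac{2}{\theta^2}\sqrt{nKr^3\log n}.
$$

A heuristic explains this value. Comparing a feature with $s$ known directions resembles observing its mean with signal-to-noise ratio $\rho=\theta^2s/r^2$ per coordinate. Estimation needs $\rho$ to be large. Two synonyms, however, share about $r\rho^2/2$ nats even when $\rho$ is small. Naming a feature's $m-1$ synonyms costs $(m-1)\log n$ nats. Equating this with $\binom m2r\rho^2/2$ gives $ns=n_S^*$.

### 2.3 Algorithm

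The procedure compares features with one common set of landmarks. The landmark directions are unknown, so a small pilot set is used to learn the subspace that carries the signal.

> **Algorithm 1. The landmark procedure**
>
> **Input:** constants $\epsilon,\phi\in(0,1]$. Set $s=\lceil(1+\epsilon)n_S^*/n\rceil$, $n_0=\lceil n^{9/10}\rceil$ and $\rho=\theta^2s/r^2$.
>
> **Step 1 (Design).** Fix disjoint sets of $s$ landmarks, $n_0$ pilots and $\lfloor\phi(n-s-n_0)\rfloor$ targets. Label each pilot and target $i$ against all landmarks, obtaining $x_i=(x_{ij})_j\in\mathbb R^s$.
>
> **Step 2 (Subspace).** Let $\widehat\Sigma$ be the average of $x_ix_i^\top$ over the pilots. Let $\Pi$ project onto its eigenvectors with eigenvalues above $1+\rho/\log n$.
>
> **Step 3 (Linking).** Link targets $i\ne j$ if $x_i^\top\Pi x_j\ge(1-\epsilon/10)r\rho$.
>
> **Output:** each $m$-clique of links that is disjoint from all other $m$-cliques.

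For fixed $m$ the running time is polynomial in $n$.

## 3 Theoretical Properties

Limits are taken as $n\to\infty$. Constants $c,C$ may depend on fixed parameters and change between appearances. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $D$ for Kullback–Leibler divergence, and $a\wedge b$ for the minimum. Proofs are in Supplements A–E.

### 3.1 Identifiability and Loss

Renaming the groups or rotating all means leaves the law of the labels unchanged. We therefore measure synonym recovery by

$$
\mathrm{Acc}=\frac1K\,\mathbb E\,\#\{k:G_k\text{ is one of the returned sets}\}.
$$

Consistency means $\mathrm{Acc}\to1$. This is equivalent to a vanishing expected misclassification rate, since $m$ is fixed and one misclassified feature spoils at most two groups. For unit-norm estimates of the means we use

$$
\mathrm{Err}=\mathbb E\min_{O^\top O=I}\frac1K\sum_k\|\widehat\mu_k-O\mu_k\|^2 .
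$$

This loss is at most $2$, and the value $2$ corresponds to no correlation with the truth.

### 3.2 Assumptions

**Assumption 1 (Small groups and a fixed link).** The integer $m\ge2$ and the coefficients $\beta_1\in\mathbb R$ and $\beta_2>0$ are fixed and known.

**Assumption 2 (Latent dimension).** $(\log n)^7\le r\le n^{1/4}$.

The first assumption keeps the label probabilities away from $0$ and $1$. Under the second, distinct means are nearly orthogonal, so our lower bounds do not rely on poorly separated groups. We have not optimized its exponents.

### 3.3 Theoretical Guarantees

Let $A_n(b)$ be the highest accuracy of a non-adaptive procedure with budget $bn_S^*$.

**Theorem 1 (Sharp label budget).** *Under Assumptions 1–2, for every fixed $b>0$,*

$$
(b\wedge1)^m\le\liminf A_n(b)\le\limsup A_n(b)\le(b\wedge1)^2 .
$$

*Algorithm 1 uses $\{(1+\epsilon)\phi+o(1)\}n_S^*$ labels and has accuracy at least $\phi^m-o(1)$.*

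**Corollary 1.** *Under the same assumptions, consistent non-adaptive recovery with budget $bn_S^*$ is possible if and only if $b\ge1$. If $m=2$, then $A_n(b)\to(b\wedge1)^2$.*

The converse allows any graph of pairs and unlimited computation. Since a label involves two features, one might hope to halve the budget by making it useful to both. The proof excludes this: labels between two lightly labeled features contribute a negligible amount of information in total.

We next let the choice of pairs depend on the answers.

**Theorem 2 (Adaptive selection).** *Under Assumptions 1–2, every adaptive procedure with budget $n_S=o(nr^{3/2})$ has $\mathrm{Acc}\to0$.*

Since $n_S^*\asymp nr^{3/2}\sqrt{\log n}$, adaptivity can save at most a factor of order $\sqrt{\log n}$. This covers, for example, rules that repeatedly fit a model and request the pairs that look most similar.

**Theorem 3 (Uniform sampling).** *Under Assumptions 1–2, suppose each pair is labeled independently with probability $n_S/\binom n2$. If, for a fixed $\epsilon\in(0,1)$,*

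$$
n_S\le(1-\epsilon)\frac{Kr^2}{2\theta^2},
$$

*then every estimator has $\mathrm{Acc}\to0$.*

For uniformly sampled pairs in our model, the order $Kr^2\log(rK)$ can therefore be improved by at most its logarithm. The saving in Theorem 1 comes from the design.

**Theorem 4 (Mean directions).** *Under Assumptions 1–2, suppose the procedure is also given $z$. Then $\mathrm{Err}\to2$ for every non-adaptive procedure with $n_S=o(Kr^2)$, and for every adaptive procedure with $n_S=o(Kr^2/\log n)$.*

Both conditions hold at every fixed multiple of $n_S^*$. With $\phi=1$, Algorithm 1 thus recovers almost all groups at a budget where consistent mean estimation, a hypothesis of Theorem 3 of Zhang et al. (2026), is impossible.

## 4 Conclusion

In the model studied here, finding small synonym groups takes order $r^{3/2}\sqrt{\log n}$ labels per feature under the best non-adaptive design. Estimating their means under such designs, or finding the groups from uniformly sampled pairs, takes at least order $r^2$.

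Two gaps remain. We have not determined whether adaptivity can save any part of the factor $\sqrt{\log n}$. For $m\ge3$, the optimal accuracy below the threshold is located only between $b^m$ and $b^2$.

The results are asymptotic, and Assumption 2 does not cover the dimensions of the application in Zhang et al. (2026). The lower bounds also need not hold when informative embeddings or anchors are available.

## Supplement A: Preliminaries

Call independent Bernoulli$(q)$ labels *null*. Put

$$
f(t)=\frac{g(t)-q}{\sqrt{q(1-q)}}=\theta t+O(t^2).
$$

A Bernoulli$(g(t))$ label has density $1+xf(t)$ relative to a null label. Its standardized value $x$ has mean $f(t)$ and variance $1+O(|t|)$.

For $\mu\sim\sigma$, a unit vector $u$ and $t=\langle\mu,u\rangle$,

$$
\mathbb Ee^{\langle y,\mu\rangle}\le e^{\|y\|^2/(2r)},\qquad \mathbb Et^2=1/r,\qquad \mathbb Et^4\le3/r^2. \tag{1}
$$

Set $\theta_r=r\,\mathbb E[tf(t)]=\theta+O(r^{-1/2})$. By (1), with probability $1-O(n^{-10})$,

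$$
\max_{k\ne k'}\langle\mu_k,\mu_{k'}\rangle^2\le L:=24\log n/r. \tag{2}
$$

We use the variational inequality

$$
\mathbb E_P\varphi\le D(P\|Q)+\log\mathbb E_Qe^{\varphi}. \tag{3}
$$

Together with (1), it shows that the mean $a$ of any law $\pi$ on the sphere satisfies $\|a\|^2\le2D(\pi\|\sigma)/r$.

Let $M$ have rows $\mu_k^\top$. For $B\succeq0$ with $\|B\|<r$,

$$
\mathbb E\exp\{\tfrac12\operatorname{tr}(M^\top BM)\}\le\det(I-B/r)^{-r/2}. \tag{4}
$$

To see this, write the exponential as $\mathbb E_\Gamma\exp\langle B^{1/2}\Gamma,M\rangle$ for a standard Gaussian matrix $\Gamma$. Then apply (1) to each row of $M$ and integrate over $\Gamma$.

Besides Hoeffding's inequality, we use four concentration bounds.

- **Matrix Bernstein** (Tropp, 2012). For independent centered symmetric $d\times d$ matrices with $\|Y_k\|\le R$ and $\|\sum\mathbb EY_k^2\|\le V$, we have $\mathbb P(\|\sum Y_k\|\ge\tau)\le2d\,e^{-\tau^2/(2V+2R\tau)}$.
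- **Freedman (1975).** A martingale starting at zero, with increments bounded by $R$, reaches $\tau$ while its predictable variance is at most $V$ with probability at most $e^{-\tau^2/(2V+2R\tau)}$.
- **Hanson–Wright** (Rudelson and Vershynin, 2013). If $\xi$ has independent, centered, uniformly bounded entries and $\Pi$ is a projection of rank at most $d$, then $\mathbb P(\|\Pi\xi\|^2\ge\mathbb E\|\Pi\xi\|^2+\tau)\le2e^{-c\min(\tau^2/d,\tau)}$.
- **Products of spheres** (Ledoux, 2001). If $\psi$ is a function of independent points with law $\sigma$, and is 1-Lipschitz in their joint Euclidean norm, then $\mathbb P(\psi\ge\mathbb E\psi+\tau)\le e^{-cr\tau^2}$.

**Lemma 1 (Guessing groups).** *Let $\mathcal G$ be a uniform partition of $mk$ features into groups of size $m$.*

*(a) Any $j$ given disjoint $m$-sets are all groups with probability at most $(e/k)^{j(m-1)}$.*

*(b) Suppose an estimator recovers $X$ groups from data with conditional law $P_{\mathcal G}$. For any law $Q$ not depending on $\mathcal G$,*

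$$
(m-1)\log(k/e)\,\mathbb EX\le\mathbb ED(P_{\mathcal G}\|Q)+k\log2 .
$$

*Proof.* The probability in (a) is $\prod_{i=k-j+1}^k\binom{mi-1}{m-1}^{-1}$. Use $\binom{mi-1}{m-1}\ge i^{m-1}$ and $k!/(k-j)!\ge(k/e)^j$.

For (b), put $\lambda=(m-1)\log(k/e)$. If the data are independent of $\mathcal G$, part (a) gives $\mathbb Ee^{\lambda X}\le\sum_j\binom kj=2^k$. Now apply (3). ∎

**Lemma 2 (One block of labels).** *Let $t\in[-1,1]$ be random. Given $t$, draw $d\le m^2$ independent Bernoulli$(g(t))$ labels. The divergence of their marginal law from the null is*

$$
\tfrac12d\theta^2(\mathbb Et)^2+O\{|\mathbb Et|\,\mathbb Et^2+(\mathbb Et^2)^2\}.
$$

*Proof.* The density is $1+w$, where $w=\theta(\mathbb Et)\sum_{l\le d}x_l+O(\mathbb Et^2)$ has null mean zero. Take null expectations in $(1+w)\log(1+w)=w+w^2/2+O(|w|^3)$, and use $(\mathbb Et)^2\le\mathbb Et^2$. ∎

From now on let $h=r^{3/2}\log n$.

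**Lemma 3 (Known partners).** *Let $\mu,u_1,u_2,\dots$ be independent with law $\sigma$. For each $l$, draw a fixed number $1\le d_l\le m^2$ of labels with success probability $g(\langle\mu,u_l\rangle)$. Uniformly over $s=\sum d_l\le mh$, the expected divergence of their law given $(u_l)$ from the null is*

$$
\frac{\theta^4s^2}{4r^3}+o(1).
$$

*Proof.* Let $s_l=\sum_{j<l}d_j$, let $a_l$ be the posterior mean of $\mu$ before block $l$, and put $\gamma=r^{-1/2}\log n$. We claim that

$$
\mathbb E\|a_l\|^2=\{1+O(\gamma)\}\,\theta^2s_l/r^2. \tag{5}
$$

The expected divergence of the posterior from $\sigma$ is the mutual information between $\mu$ and the earlier labels, given the partners. This is at most the expected divergence of those labels from the null given all vectors, which is $s_l\{\theta^2/(2r)+O(r^{-3/2})\}$ by Lemma 2. The remark after (3) gives the upper bound in (5).

For the lower bound, let $y=\sum_{j<l}X_ju_j$, where $X_j$ sums the standardized labels in block $j$. Given $\mu$, the summands are independent with means $d_j\theta_r\mu/r$. Hence

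$$
\mathbb E\langle a_l,y\rangle=\mathbb E\langle\mu,y\rangle=\frac{s_l\theta_r}{r},\qquad
\mathbb E\|y\|^2\le\sum_{j<l}\mathbb EX_j^2+\frac{s_l^2\theta_r^2}{r^2}=\{1+O(\gamma)\}s_l .
$$

Cauchy–Schwarz completes (5).

Now apply the chain rule over blocks. The posterior mean of $\langle\mu,u_l\rangle$ has mean square $\mathbb E\|a_l\|^2/r$, because $u_l$ is independent of $\mu$ and the past. Its posterior second moment has mean square at most $3/r^2$. By Lemma 2, block $l$ contributes

$$
\{1+O(\gamma)\}\frac{\theta^4d_ls_l}{2r^3}+O(h^{1/2}r^{-5/2}).
$$

Finally, $\sum d_ls_l=s^2/2+O(s)$. The total error is $O(r^{-1/2}\log^3n+r^{-1/4}\log^{3/2}n)=o(1)$. ∎

**Lemma 4 (Reflections).** *Let $\mu\sim\sigma$. Draw finitely many labels $\delta_l$ with success probabilities $g(\langle\mu,u_l\rangle)$, where $\|u_l\|\le1$ and $u_l$ is a function of earlier labels. Let $a$ be the posterior mean, and put*

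$$
\ell(v)=\prod_l\{1+x_lf(\langle v,u_l\rangle)\},\qquad H=\sum_lu_lu_l^\top .
$$

*For a unit vector $w$, let $R_w=I-2ww^\top$ and $\lambda_w=\log\{\ell(\mu)/\ell(R_w\mu)\}$. Then:*

*(a)* $\lambda_w=2\beta_2\langle\mu,w\rangle S_w+O(\langle\mu,w\rangle^2w^\top Hw)$, *where* $S_w=\sum_l\{\delta_l-g(\langle\mu,u_l\rangle)\}\langle w,u_l\rangle$.

*(b)* $\langle a,w\rangle^2\le\mathbb E[\langle\mu,w\rangle^2(1\wedge\lambda_w^2)\mid\text{labels}]$.

*(c)* $\mathbb E[\varphi(\mu)\mathbf 1\{\lambda_w\le1\}\mid\text{labels}]\le e\,\mathbb E[\varphi(R_w\mu)\mid\text{labels}]$ *for* $\varphi\ge0$.

*(d) If the $u_l$ are deterministic, then $\mathbb E[aa^\top]\preceq CH/r^2$.*

*In (a)–(c), $w$ and $\varphi$ may depend on the labels.*

*Proof.* The log-likelihood of one label has derivative $\beta_2\{\delta-g(t)\}$ in $t$ and bounded second derivative. This gives (a).

The posterior is proportional to $\ell\,d\sigma$, and $R_w$ preserves $\sigma$. View $t=\langle v,w\rangle$ and $\lambda_w$ as functions of the integration variable $v$. Both change sign under $R_w$, so

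$$
\int t\ell\,d\sigma=\frac12\int t\,(\ell-\ell\circ R_w)\,d\sigma=\int t\tanh(\lambda_w/2)\,\ell\,d\sigma .
$$

Jensen's inequality gives (b). For (c), use $\ell\le e\,\ell\circ R_w$ on $\{\lambda_w\le1\}$ and change variables.

For (d), put $W=\langle\mu,w\rangle^2w^\top Hw$. Part (a) gives $\mathbb E[\lambda_w^2\mid\mu]\le C(W+W^2)$, and hence $\mathbb E[1\wedge\lambda_w^2\mid\mu]\le CW$. By (b) and (1), $\mathbb E\langle a,w\rangle^2\le Cw^\top Hw/r^2$. ∎

## Supplement B: Achievability in Theorem 1

The label count follows from Step 1 of Algorithm 1. The choice of $s$ gives

$$
\rho\asymp\sqrt{\log n/r},\qquad r\rho^2\ge4(1+\epsilon)^2\log n/m. \tag{6}
$$

**Step 1: the subspace.** Let $U\in\mathbb R^{s\times r}$ have the landmark vectors $v_j^\top$ as rows. Condition on $z$. Matrix Bernstein, with one summand per group, gives $\|U^\top U-(s/r)I\|=o(s/r)$ with probability $1-o(1)$. Condition on such a $U$.

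Consider a pilot whose group contains no landmark. Write $f(t)=\theta_rt+f_0(t)$. By rotational symmetry and the definition of $\theta_r$, we have $\mathbb E[f_0(\langle v,u\rangle)v]=0$ for $v\sim\sigma$ and unit $u$. Also $\mathbb Ef_0^2\le\mathbb E(f-\theta t)^2=O(r^{-2})$. The conditional variance of a standardized label averages to $1+O(1/r)$, since $\mathbb Et=0$. Therefore

$$
\mathbb E[x_ix_i^\top]=\{1+O(1/r)\}I+\frac{\theta_r^2}{r}UU^\top+B,\qquad B\succeq0,\quad\operatorname{tr}B=O(\rho).
$$

This matrix has bounded norm, and $\|x_i\|^2\le Cs$. Apply matrix Bernstein to these pilots, again by group, with $R=Cs$ and $V=Csn_0$. At most $ms$ other pilots exist, and they perturb the average by $O(s^2/n_0)$. With probability $1-o(1)$,

$$
\Big\|\widehat\Sigma-I-\frac{\theta_r^2}{r}UU^\top-B\Big\|\le C\Big(\frac1r+\sqrt{\frac{s\log n}{n_0}}+\frac{s^2}{n_0}\Big)=o\Big(\frac{\rho}{\log n}\Big), \tag{7}
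$$

where the last step uses Assumption 2.

The $j$th largest eigenvalue of $B$ is $O(\rho/j)$. Weyl's inequality thus gives $\operatorname{rank}\Pi\le r+O(\log n)$. Compressing (7) to the range of $I-\Pi$ and using $B\succeq0$ gives $\theta_r^2\|(I-\Pi)U\|^2/r\le2\rho/\log n$. Consequently,

$$
\|U^\top\Pi U-(s/r)I\|=o(s/r). \tag{8}
$$

**Step 2: the scores.** Condition on $z$, all means, the pilot labels and all labels between synonyms. Assume (2) and the conclusions of Step 1.

For a target $i$, write $x_i=\bar x_i+\xi_i$, with $\bar x_i$ the conditional mean. All entries of all $\xi_i$ are independent, centered and bounded, with variances at most $1+o(1)$. Moreover,

$$
\|\bar x_i-\theta Uv_i\|^2\le C(1+sL^2)=o(s/r).
$$

By (8), $\bar x_i^\top\Pi\bar x_j=r\rho\{\mathbf 1(z_i=z_j)+o(1)\}$ uniformly in $i,j$.

Hoeffding's and the Hanson–Wright inequalities give an event $\mathcal E$ of probability $1-o(1)$ on which

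$$
|\bar x_i^\top\Pi\xi_j|\le C\sqrt{r\rho\log n},\qquad
\|\Pi\xi_i\|_\infty\le C\sqrt{\log n},\qquad
\Big\|\Pi\sum_{i\in J}\xi_i\Big\|^2\le\{1+o(1)\}|J|r
$$

for all targets $i,j$ and all sets $J$ of at most $m$ targets. The first bound is $o(r\rho)$. So on $\mathcal E$, uniformly over $i\ne j$,

$$
x_i^\top\Pi x_j=r\rho\{\mathbf 1(z_i=z_j)+o(1)\}+Z_{ij},\qquad Z_{ij}=\xi_i^\top\Pi\xi_j .
$$

Since $\mathbb EZ_{ij}^2\le2r=o(r^2\rho^2)$, each group consisting of targets is a clique with probability $1-o(1)$.

**Step 3: false cliques.** Fix $m$ targets meeting $k\ge2$ groups, in parts of sizes $m_1,\dots,m_k$. The number of non-synonymous pairs among them is

$$
\nu=\tfrac12\sum_am_a(m-m_a)\ge m(k-1)/2 .
$$

If they form a clique and $\mathcal E$ holds, the sum of $Z_{ij}$ over these pairs is at least $\tau=\nu(1-\epsilon/5)r\rho$.

Order the $m$ targets. The sum equals $\sum_i\langle\xi_i,w_i\rangle$, where $w_i=\Pi\sum_{j<i,\,z_j\ne z_i}\xi_j$. Revealing coordinates one at a time makes it a martingale. Replace $w_i$ by zero when $\|w_i\|_\infty>Cm\sqrt{\log n}$, which changes nothing on $\mathcal E$. The increments are then $O(\sqrt{\log n})$, and on $\mathcal E$ the predictable variance is at most $\{1+o(1)\}\nu r$.

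Since $\tau\sqrt{\log n}=o(r)$, Freedman's inequality bounds the probability that $\mathcal E$ holds and this set is a clique by

$$
\exp\big[-\{1-o(1)\}(1-\epsilon/5)^2\nu r\rho^2/2\big]\le n^{-(1+\epsilon)(k-1)} .
$$

Here we used (6) and $(1-\epsilon/5)^2(1+\epsilon)>1$. There are $O(n^k)$ such sets, so the expected number of false cliques on $\mathcal E$ is $O(n^{1-\epsilon})$. Each meets at most $m$ true groups.

The expected fraction of groups consisting of targets tends to $\phi^m$. Hence $\mathrm{Acc}\ge\phi^m-o(1)$. Letting $\epsilon\downarrow0$ and $\phi\uparrow b\wedge1$ subject to $(1+\epsilon)\phi<b$ proves the lower bound on $A_n(b)$. ∎

## Supplement C: The Converse in Theorem 1

It suffices to treat a deterministic procedure, whose pairs form a graph with at most $n_S=bn_S^*$ edges.

Call a group *exposed* if it contains a feature of degree above $h$. There are at most $2n_S/h=o(K)$ exposed groups. Condition on their member sets, and add their means to the data. The remaining set $F$ has $mk$ features, where $k=\{1-o(1)\}K$, and its partition $\mathcal G$ is uniform.

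Call an edge *outer* if it has exactly one endpoint in $F$, and *inner* if it has two. Let $s_i$ count the outer edges at $i\in F$. These numbers do not depend on $\mathcal G$, and $\sum_is_i\le n_S$.

Define a reference law $Q$ as follows.

- The exposed means, and the labels among exposed features, have their true law.
- Given these, the outer labels at different features are independent. Those at $i$ have their true marginal law $P_i$, which does not depend on $\mathcal G$.
- The inner labels are null and independent of the rest.

We bound $\mathbb ED(P_{\mathcal G}\|Q)$ by the chain rule, taking outer labels first.

**Outer labels.** Given $\mathcal G$ and the exposed means, these are independent across groups. Let $P_G$ be their law at group $G$. Since the $P_i$ are its marginals,

$$
D\Big(P_G\,\Big\|\bigotimes_{i\in G}P_i\Big)=D(P_G\|\text{null})-\sum_{i\in G}D(P_i\|\text{null}).
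$$

By Lemma 3, the expectation of this over the exposed means is

$$
\frac{\theta^4}{4r^3}\Big\{\Big(\sum_{i\in G}s_i\Big)^2-\sum_{i\in G}s_i^2\Big\}+o(1).
$$

Two given features of $F$ are synonyms with probability $(m-1)/(mk-1)$. The total outer contribution is therefore at most

$$
\frac{\theta^4}{4r^3}\,\frac{m-1}{mk-1}\,n_S^2+o(n)=\{b^2+o(1)\}(m-1)K\log n. \tag{9}
$$

**Inner labels.** There are $O(n)$ labels within groups, and each contributes $O(1)$. Treat the labels between two distinct groups $G,G'\subset F$ as one block.

By convexity, the expected divergence of a block can only increase if we condition on all other labels and on all means except those of $G$ and $G'$. Those two means are then independent under the posterior. Write $a,a'$ for their posterior means. By Lemma 2 and (1), the block contributes at most

$$
C\{\mathbb E\langle a,a'\rangle^2+r^{-2}\}.
$$

Let $H$ be the sum of $v_jv_j^\top$ over edges $(i,j)$ with $i\in G$ and $j\notin G\cup G'$, and define $H'$ likewise. Given the other means, $a$ and $a'$ are independent. Lemma 4(d) gives

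$$
\mathbb E\langle a,a'\rangle^2\le\frac{C}{r^4}\,\mathbb E\operatorname{tr}(HH')\le\frac C{r^4}\Big(\frac{h^2}r+h\Big)\le\frac{C\log^2n}{r^2}.
$$

The middle inequality holds because each sum has at most $mh$ terms, and each mean occurs in it at most $m^2$ times.

There are at most $n_S$ blocks. The inner contribution is thus $O(n+n_Sr^{-2}\log^2n)=O(n)$.

Adding this to (9) and applying Lemma 1(b) shows that the expected number of groups recovered in $F$ is at most $\{b^2+o(1)\}K$. The exposed groups add $o(K)$. ∎

## Supplement D: Proof of Theorem 2

We may take the procedure to be deterministic. Choose an integer $s\ge r$ with $n_S/n=o(s)$ and $s=o(r^{3/2})$. Define

$$
\zeta_k=\int\prod_{\substack{(i,j)\text{ queried}\\ i\in G_k,\ j\notin G_k}}\{1+x_{ij}f(\langle v,v_j\rangle)\}\,d\sigma(v).
$$

We first show that $\mathbb P(\zeta_1>n^{1/4})\to0$, and then change measure on many groups at once.

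**Step 1: every choice of partners is well spread.** For a set $J$ of $s$ groups, let $M_J$ be their matrix of means. The Schatten 4-norm $\psi=\|M_JM_J^\top\|_F^{1/2}$ is 1-Lipschitz in $M_J$, and $\mathbb E\psi^4\le2s^2/r$.

Apply concentration on products of spheres with $\tau=(s^2/r)^{1/4}$. The failure probability $e^{-cs\sqrt r}$ permits a union bound over the at most $n^s$ sets $J$. Thus, with probability $1-O(n^{-10})$,

$$
\sum_{l,l'}\langle u_l,u_{l'}\rangle^2\le Cs^2/r \tag{10}
$$

for every list of at most $s$ means in which no mean occurs more than $m^2$ times.

**Step 2: the likelihood ratio of one group.** Draw an auxiliary $\mu_0\sim\sigma$ independently of everything. Condition on $z,\mu_0,\mu_2,\dots,\mu_K$ and on all labels except those between $G_1$ and its complement. These variables are independent of $\mu_1$.

The first $s$ queries leaving $G_1$ then fit Lemma 4, with $u_l$ the mean of the partner in query $l$. If there are fewer, pad the sequence with $u_l=0$, which contributes nothing below.

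Let $\mathcal F_l$ contain the conditioning variables and the first $l-1$ labels. Put $t_l=\langle\mu_1,u_l\rangle$ and $\bar f_l=\mathbb E[f(t_l)\mid\mathcal F_l]$. The density of the $s$ labels relative to the null is $\zeta=\prod_l(1+x_l\bar f_l)$. Bounding each conditional divergence by its chi-square divergence gives

$$
\mathbb E\log\zeta\le\sum_l\mathbb E\bar f_l^2,\qquad
\bar f_l^2\le C\big\{(\mathbb E[t_l\mid\mathcal F_l])^2+\mathbb E[t_l^4\mid\mathcal F_l]\big\}. \tag{11}
$$

Let $H_l$, $S_{w,l}$ and $\lambda_{w,l}$ be the quantities of Lemma 4 for the first $l-1$ labels. Consider the directions $w=\mu_k$ and $w=(\mu_k-\mu_0)/\|\mu_k-\mu_0\|$ for $k\ge2$. Given also $\mu_1$, Hoeffding's lemma makes $\exp(\tau S_{w,l}-\tau^2w^\top H_lw/8)$ a supermartingale in $l$.

Apply Markov's inequality with $\tau=\pm2^{-j}\sqrt{\log n}$ for $0\le j\le\log_2s$, take a union bound, and choose $2^j\asymp(1+w^\top H_lw)^{1/2}$. With probability $1-O(n^{-10})$, for all these $w$ and all $l$,

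$$
|S_{w,l}|\le C\sqrt{(1+w^\top H_lw)\log n}. \tag{12}
$$

Let $\mathcal E$ be the event that (10), (12) and (2) hold, with $\mu_0$ included in (2). Put $\omega_l=1+u_l^\top H_lu_l$. On $\mathcal E$, Lemma 4(a) has two consequences whenever $u_l\ne0$.

- For $w=u_l$, it gives $1\wedge\lambda_{w,l}^2\le Ct_l^2\omega_l\log n$.
- For $w_l=(u_l-\mu_0)/\|u_l-\mu_0\|$, we have $\langle\mu_1,w_l\rangle^2\le4L$ and $w_l^\top H_lw_l\le m^2+4sL$. Since $sL\ge1$ and $sL^2\log n\to0$, it gives $\lambda_{w_l,l}\le1$ for large $n$.

The reflection $R_{w_l}$ exchanges $u_l$ and $\mu_0$. Using (11), Lemma 4(b) and then Lemma 4(c),

$$
\begin{aligned}
\mathbb E\bar f_l^2&\le C\log n\;\mathbb E\big[\omega_lt_l^4\mathbf 1\{\lambda_{w_l,l}\le1\}\big]+O(n^{-10})\\
&\le C\log n\;\mathbb E\big[\omega_l\langle\mu_1,\mu_0\rangle^4\big]+O(n^{-10})\\
&\le Cr^{-2}\log n\;\mathbb E\omega_l+O(n^{-10}).
\end{aligned}
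$$

The last line uses the independence of $\mu_0$ from $(\mu_1,\omega_l)$. By (10), $\sum_l\mathbb E\omega_l\le Cs^2/r$. Hence

$$
\mathbb E\log\zeta\le Cs^2r^{-3}\log n+o(1)=o(\log n).
$$

Since $\mathbb E\zeta^{-1}=1$, the negative part of $\log\zeta$ has mean at most one. Markov's inequality now gives $\mathbb P(\zeta>n^{1/4})\to0$.

By symmetry, more than $s$ queries leave $G_1$ with probability at most $2n_S/(Ks)=o(1)$. Otherwise $\zeta_1=\zeta$. Thus $\mathbb P(\zeta_1>n^{1/4})\to0$.

**Step 3: many groups.** Let $k_0=\lceil\sqrt n\rceil$. Call $k\le k_0$ *good* if $G_k$ is returned, $\zeta_k\le n^{1/4}$, and no query joins $G_k$ to another of $G_1,\dots,G_{k_0}$.

Group indices are exchangeable given the queries and their answers. For $k=1$, the last condition therefore fails with probability at most $sk_0/(K-1)+o(1)$. This is $o(1)$ because $s=o(n^{3/8})$. Consequently,

$$
\mathrm{Acc}\le\mathbb E\,\#\{\text{good }k\}/k_0+o(1).
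$$

Fix $\eta\in(0,1)$ and $A\subset[k_0]$ of size $a=\lceil\eta k_0\rceil$. Put $F_A=\bigcup_{k\in A}G_k$. Let $Q_A$ be the model in which every label touching $F_A$ is null.

Consider the joint law of $z$, the means outside $A$, and the queries with their answers. When no query joins two groups of $A$, its likelihood ratio relative to $Q_A$ is at most $C^a\prod_{k\in A}\zeta_k$. The constant accounts for labels within groups.

Under $Q_A$, the partition of $F_A$ is uniform given $F_A$ and all answers. Lemma 1(a) yields

$$
\mathbb P(\text{all }k\in A\text{ are good})\le(Cn^{1/4})^a(e/a)^a .
$$

Since $a\ge\eta\sqrt n$, this bound still tends to zero after multiplication by $2^{k_0}$. A union bound over $A$ gives $\mathrm{Acc}\le\eta+o(1)$, and $\eta$ was arbitrary. ∎

## Supplement E: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $p=n_S/\binom n2$. Condition the means on (2) and on $\|M^\top M\|\le(1+\epsilon/2)K/r$. By matrix Bernstein this event has probability $1-o(1)$. The accuracy therefore changes by $o(1)$, and $z$ remains uniform.

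Fix $z$. Let $P$ be the law of the sampled pairs and their labels, and let $Q$ be the law with null labels. Let $P'$ use the density $1+\theta x_{ij}t_{ij}$ for labels between groups, where $t_{ij}=\langle v_i,v_j\rangle$, and null labels within groups. By (2), this density is at least $1/2$ for large $n$.

A label between groups contributes $O(t_{ij}^4)$ to the divergence between $P$ and $P'$ given the means. By convexity,

$$
D(P\|P')\le C(n_S/r^2+n)=O(n).
$$

Applying (3) to $P$, $P'$ and $\varphi=\log(dP'/dQ)$ gives

$$
D(P\|Q)\le2D(P\|P')+\log\mathbb E_Q(dP'/dQ)^2 .
$$

Let $M'$ be an independent copy of the conditioned means, with inner products $t'_{ij}$. Then

$$
\mathbb E_Q\Big(\frac{dP'}{dQ}\Big)^2=\mathbb E\prod_{i<j,\ z_i\ne z_j}(1+p\theta^2t_{ij}t'_{ij})\le\mathbb E\exp\{\tfrac12\operatorname{tr}(M'^\top BM')\},
$$

where $B=p\theta^2m^2MM^\top$. This matrix has rank at most $r$, and for large $n$,

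$$
\frac{\|B\|}r\le\frac{2\theta^2n_S}{Kr^2}\,\frac n{n-1}\Big(1+\frac\epsilon2\Big)\le1-\frac\epsilon3 .
$$

Removing the conditioning on $M'$ costs a factor of at most two. By (4), the second moment is at most $2(3/\epsilon)^{r^2/2}$. Thus $D(P\|Q)=O(n)$, and Lemma 1(b) gives $\mathrm{Acc}\to0$. ∎

**Proof of Theorem 4.** Fix $z$. Let $D_0$ be the divergence between the joint law of the means and the observations, and the law obtained by running the same procedure on null labels. By the chain rule,

$$
D_0\le C\,\mathbb E\sum_{(i,j)\text{ queried}}\langle v_i,v_j\rangle^2 .
$$

This is $O(n+n_S/r)$ for a non-adaptive procedure. By (2), it is $O(n+n_SL)$ for an adaptive one. Under either budget condition, $D_0=o(Kr)$.

Let $\widehat M$ have rows $\widehat\mu_k^\top$, and let $\Pi_0$ project onto its column space. With null labels, $\Pi_0$ is independent of $M$. Applying (4) with $B=r\Pi_0/2$, and then (3), gives

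$$
\frac r4\,\mathbb E\|\Pi_0M\|_F^2\le D_0+r^2=o(Kr).
$$

For every orthogonal $O$, Cauchy–Schwarz gives $\sum_k\langle\widehat\mu_k,O\mu_k\rangle\le\sqrt K\,\|\Pi_0M\|_F$. Hence

$$
\mathrm{Err}\ge2-\frac{2}{\sqrt K}\,\mathbb E\|\Pi_0M\|_F=2-o(1). \qquad ∎
$$
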